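# A volumetric barrier for ε-relaxed two-stage stochastic linear programs with parameter polylogarithmic in the number of realizations

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider two-stage stochastic linear programs with $K$ realizations, stage dimensions $m_1$ and $m_2$, $n$ constraints in total, normalized data, and variables in unit boxes. The explicit barriers known for this problem have parameter at least proportional to $K$. For each $\epsilon$, we construct an explicit self-concordant barrier with parameter $O(m_1m_2\ln^6(n/\epsilon))$ that can be evaluated in deterministic polynomial time. Its domain approximates the truncated epigraph of the first-stage objective, up to $\epsilon$ in the cost and in each constraint. The construction also gives a deterministic decomposition algorithm. Given a feasible first-stage point and exact solutions of its convex subproblems, the algorithm finds an $\epsilon$-feasible, $2\epsilon$-optimal solution in $O(\sqrt{m_1}\ln^4(n/\epsilon))$ iterations. By discretization, both bounds extend to semi-infinite programs whose data are Lipschitz on bounded finite-dimensional index sets.

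**Keywords:** Stochastic linear programming, Semi-infinite programming, Self-concordant barrier, Volumetric barrier, Decomposition

**AMS Classification:** 90C15, 90C34, 90C51, 90C60

## 1 Introduction

This paper concerns the two-stage problem

$$\min_x\; f(x):=c^\top x+\sum_{k=1}^K Q_k(x)\quad\text{s.t.}\quad a_i^\top x\ge b_i,\ \ i\in\Gamma, \tag{1}$$

where $x\in\mathbb R^{m_1}$ and

$$Q_k(x):=\min_{y\in\mathbb R^{m_2}}\big\{d_k^\top y:\ t_j^{(k)\top}x+w_j^{(k)\top}y\ge h_j^{(k)},\ j\in\Lambda\big\}. \tag{2}$$

The probabilities are absorbed in the vectors $d_k$. When $\Gamma$ and $\Lambda$ are finite, $n$ denotes the total number of constraints. We set $f=+\infty$ at infeasible points.

Barrier decomposition smooths each $Q_k$ separately and follows a central path in $x$. With logarithmic barriers, Zhao [2] obtained $O(\sqrt n\ln(1/\epsilon))$ iterations. Volumetric barriers [3,4] were used for stochastic semidefinite programs by Ariyawansa and Zhu [5]. Alzalg, Gafour and Alzaleq [1], whose paper is our starting point, used them for semi-infinite programs in order to remove the number of constraints from the leading term. All these bounds contain a factor $\sqrt K$. Mehrotra and Özevin [6] weight the barriers by the probabilities, but their worst-case bound also grows with $K$.

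The dependence on the number of constraints is not removed in [1] either. Consider the constraints $x\ge -n^{-1/4}$ and $x\le1$ on the line, together with $n$ copies of $x\ge-1$. Their volumetric barrier $v$ has $v''(0)\to4$ and $v'''(0)\sim-12n^{1/4}$. It therefore needs a multiplier of order $\sqrt n$, as in [4], and not the dimension-only multiplier of [1, Theorem 4.1].

Lee and Sidford [7] gave a barrier for polytopes whose parameter is nearly linear in the dimension. See [8] for a recent matrix version. For the extensive form of (1), however, the dimension is $m_1+Km_2$. Eliminating the second stage lowers the dimension but can create exponentially many facets. The universal and entropic barriers of the resulting set have parameter $O(m_1)$ [9–11], but the known polynomial-time methods for approximating them use random sampling [11,12]. Among other methods, cutting planes need $O(m_1\ln(m_1/\epsilon))$ iterations [3], and the parallel smoothing method of [13] needs a power of $1/\epsilon$.

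We prove two results for finite problems with normalized data and box constraints (Assumption 2.1).

- **A barrier (Theorem 4.1).** An $\epsilon$-approximation of the truncated epigraph of $f$ has an explicit self-concordant barrier with parameter $O(m_1m_2\ln^6(n/\epsilon))$. It is computable in deterministic polynomial time. Up to logarithms, the factor $K$ in the bound of [7] is replaced by $m_1$.
- **An algorithm (Theorem 5.1).** Given a feasible first-stage point, $O(\sqrt{m_1}\ln^4(n/\epsilon))$ deterministic iterations produce an $\epsilon$-feasible, $2\epsilon$-optimal solution. In each iteration, every realization solves one convex subproblem exactly and returns a vector and a matrix of order $m_1$. The first stage needs only their sums.

Neither bound involves the radius of an inscribed ball, and relatively complete recourse is not assumed. The dependence on $\ln(1/\epsilon)$ is polynomial rather than linear. Thus the algorithm improves on cutting planes when $\sqrt{m_1}$ dominates the logarithmic factors.

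The barrier measures the volume of an ellipsoid of first-stage decisions on which every realization has a feasible *affine* recourse rule. Affine rules are standard in robust optimization [14], and Zhen and den Hertog [15] used them to inscribe ellipsoids in projections of polytopes. The associated multipliers resemble Kiefer's optimal designs for a subset of parameters [16]. Replacing a maximum by a power of logarithmic order is the idea of [7].

Our contribution is the penalty (3) and its analysis. Its exponents make it strictly convex in the slacks, so that curvature survives the elimination of the second stage. Its determinant factor regularizes each realization in proportion to that realization's influence on the first stage.

Section 2 defines the barrier, and Section 3 establishes its basic properties. Section 4 proves self-concordance. Section 5 presents the algorithm, whose analysis is in Appendix A. Section 6 concludes.

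We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. The notation $a\lesssim b$ means that $a$ is at most an absolute constant times $b$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Primes denote derivatives along a straight line, and dots denote the components of its direction.

## 2 Problem formulation and assumptions

### 2.1 The finite problem

We work with finitely many constraints until Corollary 5.1. We index the constraints of realization $k$ by a set $J_k$, with the sets $J_k$ disjoint, and write them as $t_j^\top x+w_j^\top y_k\ge h_j$. The first-stage constraints are placed in $J_1$, with $w_j=0$.

**Assumption 2.1.** The problem is feasible and $m_1,m_2\ge1$. The bounds $0\le x\le1$ and $0\le y_k\le1$ are among the constraints. Moreover $\|t_j\|,\|w_j\|,\|c\|\le1$, $|h_j|\le n$, and $\sum_k\|d_k\|\le1$.

Fix $\epsilon\in(0,1/2]$. Let $f_\epsilon$ be the objective obtained by replacing every $h_j$ by $h_j-\epsilon$. The corresponding slacks are

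$$s_j:=t_j^\top x+w_j^\top y_k-h_j+\epsilon,\qquad j\in J_k.$$

Let $\mathcal X$ be the open convex set of those $x$ for which all slacks can be made positive. Since $n\ge2m_1+2m_2$, positivity of all slacks implies $s_j\le3n$ and $|c^\top x+\sum_kd_k^\top y_k|\le n$.

Put

$$\beta:=\epsilon/8,\qquad p:=\lceil p_0\ln(n/\epsilon)\rceil,$$

where $p_0\ge10$ is an absolute constant. No implicit constant below depends on $p_0$. We take $p_0$ so large that each of the finitely many bounds of the form $\lesssim(pn/\epsilon)^4$ occurring below is at most $e^p$.

### 2.2 The volumetric barrier problem

The first stage chooses $x$ and a matrix $B\in\mathbb R^{m_1\times m_1}$. Realization $k$ chooses $y$, a matrix $Y\in\mathbb R^{m_2\times m_1}$, and an invertible matrix $C\in\mathbb R^{m_2\times m_2}$. We omit the index $k$ on these variables. They describe the ellipsoid

$$\{(x+Bu,\ y+Yu+Cv):\ \|u\|^2+\|v\|^2\le1\}.$$

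For $j\in J_k$, define

$$q_j:=B^\top t_j+Y^\top w_j,\qquad z_j:=C^\top w_j,\qquad \mathbf r_j:=(\beta,q_j,z_j),\qquad r_j:=\|\mathbf r_j\|,$$

and

$$\phi_j:=\frac{r_j^{\,p}}{s_j^{\,p-2}\,|\det C|^{1/(2m_2)}}. \tag{3}$$

The subproblem of realization $k$ is

$$\rho_k(x,B):=\min_{y,Y,C}\Big\{d_k^\top y+\sum_{j\in J_k}\phi_j:\ s_j>0,\ j\in J_k\Big\}, \tag{4}$$

and we set $\Phi(x,B):=c^\top x+\sum_k\rho_k(x,B)$. On the domain

$$\mathcal D:=\{(x,\zeta):\ \Phi(x,0)<\zeta<2n\}\subset\mathbb R^{m_1+1},$$

we define

$$F(x,\zeta):=\min_B\big\{-\ln(\zeta-\Phi(x,B))-\ln|\det B|\big\}-\ln(2n-\zeta). \tag{5}$$

The objectives in (4) and (5) do not change when $C$, or the pair $(B,Y)$, is multiplied on the right by an orthogonal matrix. Fix any invertible $B_0$ and $C_0$. By polar decomposition, we may restrict the minimizations to

$$B=B_0(I+D),\qquad C=C_0(I+E), \tag{6}$$

with $I+D$ and $I+E$ symmetric positive definite. When working at a given point, we take $B_0$ and $C_0$ to be the matrices at that point.

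## 3 Relationships and computations

### 3.1 Relationship to the original problem

**Lemma 3.1.** *We have $f_\epsilon(x)\le\Phi(x,0)\le\Phi(x,B)$. If $f(\bar x)<\infty$, $\|x-\bar x\|\le\epsilon/2$ and $\|B\|\le\beta$, then*

$$\Phi(x,B)\le c^\top x+\sum_kQ_k(\bar x)+\epsilon\le n+\epsilon.$$

*Proof.* The penalties are positive, and setting $B$ and $Y$ to zero does not increase any $r_j$. This proves the first statement. For the second, take $y$ optimal in (2) at $\bar x$, with $Y=0$ and $C=\beta I$. Then $r_j\le\epsilon/4$ and $s_j\ge\epsilon/2$. Hence $\phi_j\le2^{-p}(\epsilon/2)^2\beta^{-1/2}\le\epsilon/n$. ∎

### 3.2 Derivatives and optimality conditions

Let $\operatorname{hub}(\sigma):=\min\{\sigma^2,|\sigma|\}$.

**Lemma 3.2.** *Let $\phi(\mathbf r,s,P):=\|\mathbf r\|^ps^{2-p}(\det P)^{-1/(2m_2)}$, where $\mathbf r\ne0$, $s>0$, and $P$ is positive definite of order $m_2$. For a direction $(\dot{\mathbf r},\dot s,\dot P)$, put*

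$$\sigma:=\dot s/s,\qquad \delta^2:=\sigma^2+\|\dot{\mathbf r}\|^2/\|\mathbf r\|^2,\qquad E:=P^{-1/2}\dot PP^{-1/2},\qquad \chi^2:=\|E\|_F^2/m_2.$$

*Then:*

*(a) $\delta^2+\chi^2/p\ \lesssim\ \phi''/\phi\ \lesssim\ p^2(\delta^2+\chi^2)$.*

*(b) $|\phi'''|\lesssim p\,(\delta+\|E\|)\,\phi''$.*

*(c) If a full step ends in the domain, with value $\phi^+$, then $\phi^+-\phi-\phi'\ge\frac1{32}\phi\operatorname{hub}(\sigma)$.*

*Proof.* Let $a:=\mathbf r^\top\dot{\mathbf r}/\|\mathbf r\|^2$, $b^2:=\|\dot{\mathbf r}\|^2/\|\mathbf r\|^2-a^2$, and $\bar e:=\operatorname{tr}E/m_2$, so that $\bar e^2\le\chi^2$. We have $\|\mathbf r+\tau\dot{\mathbf r}\|=\|\mathbf r\|\,|1+\tau(a+\mathrm ib)|$. Therefore $\ell:=\ln\phi$ satisfies

$$\ell'=pa-(p-2)\sigma-\tfrac12\bar e,\qquad \ell''=pb^2-pa^2+(p-2)\sigma^2+\tfrac12\chi^2,\qquad |\ell'''|\le4p\delta^3+\|E\|\chi^2.$$

The upper bound in (a) follows from $\phi''/\phi=\ell'^2+\ell''$.

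For the lower bound, put $S:=\frac45\ell'^2+(p-2)\sigma^2+\frac12\chi^2$. By Cauchy–Schwarz,

$$p^2a^2=\big(\ell'+(p-2)\sigma+\tfrac12\bar e\big)^2\le\big(\tfrac54+p-2+\tfrac12\big)S=\big(p-\tfrac14\big)S.$$

Consequently

$$\phi''/\phi=\tfrac15\ell'^2+pb^2+S-pa^2\ \ge\ \tfrac15\ell'^2+pb^2+S/(4p). \tag{7}$$

The quantity $S/p$ is at least each of $a^2$, $\sigma^2/2$ and $\chi^2/(2p)$. This proves (a).

For (b), write $\phi'''/\phi=3\ell'\phi''/\phi-2\ell'^3+\ell'''$. Now use $|\ell'|\le2p(\delta+\|E\|)$, the bound $\ell'^2\le5\phi''/\phi$ from (7), and (a).

For (c), let $R:=\|\mathbf r+\dot{\mathbf r}\|/\|\mathbf r\|\ge1+a$ and $V:=\det(I+E)^{1/m_2}\le1+\bar e$. With $\alpha:=(p-2)/(p-\frac32)$, we have

$$R^p=(\phi^+/\phi)\,\big[(1+\sigma)^\alpha\big]^{p-3/2}\,V^{1/2}.$$

The three exponents sum to $p$. The weighted arithmetic–geometric mean inequality gives $pR\le\phi^+/\phi+(p-\frac32)(1+\sigma)^\alpha+\frac12V$, and so

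$$\phi^+/\phi-1-\ell'\ge(p-\tfrac32)\big[1+\alpha\sigma-(1+\sigma)^\alpha\big].$$

The right-hand side is convex in $\sigma$ and vanishes with its derivative at $0$. Its second derivative is $\frac\alpha2(1+\sigma)^{\alpha-2}\ge\frac1{16}$ on $(-1,1]$. This proves (c). ∎

We shall use the following standard rule. Let $G(a,b)$ be smooth and convex, and suppose that it has a minimizer $b(a)$ in $b$ at which $\nabla^2_{bb}G\succ0$. Then $\min_bG$ is smooth and convex, and:

**(R)** *The first three derivatives of $\min_bG$ in direction $\dot a$ equal those of $G$ in direction $(\dot a,\dot b)$, where $\dot b$ minimizes the second derivative of $G$.*

Indeed, differentiating $\nabla_bG=0$ shows that the derivative of $b(a)$ is this $\dot b$. It also shows that $(\dot a,\dot b)$ is $\nabla^2G$-orthogonal to every direction $(0,\cdot)$. All terms involving higher derivatives of $b(a)$ therefore vanish.

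Put $\gamma_k:=\sum_{j\in J_k}\phi_j$ and $\kappa_j:=r_j/s_j$.

**Lemma 3.3.** *For $x\in\mathcal X$, the minimum in (4) is attained, and $\Phi$ is smooth and convex in $(x,B)$. At a minimizer,*

$$\sum_{j\in J_k}\phi_j\frac{z_jq_j^\top}{r_j^2}=0,\qquad\qquad \sum_{j\in J_k}\frac{\phi_j}{\gamma_k}\,\frac{z_jz_j^\top}{r_j^2}=\frac{I}{2pm_2}. \tag{8}$$

*If moreover $\Phi(x,B)\le e^p$, then for all $j$,*

$$r_j\lesssim n,\qquad s_j\gtrsim\beta^2,\qquad \kappa_j\asymp\phi_j^{1/p}\lesssim1. \tag{9}$$

*Proof.* Let $\bar r:=\max_{j\in J_k}r_j$. Because of the box constraints on $y$, the rows of $Y$ and $C$ have norm at most $\bar r$. Hadamard's inequality gives $|\det C|^{1/m_2}\le\bar r$. Hence

$$\gamma_k\ge\bar r^{\,p-1/2}(3n)^{2-p},\qquad \phi_j\ge\beta^ps_j^{2-p}|\det C|^{-1/(2m_2)}\ge\beta^ps_j^{2-p}\bar r^{-1/2}. \tag{10}$$

On a sublevel set of (4), the variables are thus bounded, and $s_j$ and $|\det C|$ stay away from zero. So the minimum is attained.

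By Lemma 3.2(a), the objective of (4) is jointly convex in $(x,B,y,Y,E)$. If its second derivative vanishes in a direction with $\dot x=0$ and $\dot B=0$, then $\dot C$, $\dot s_j$ and $\dot q_j$ all vanish. The box constraints then force $\dot y=0$ and $\dot Y=0$. Hence rule (R) applies. The identities (8) express stationarity in the directions $\dot Y=CZ$ and $\dot C=CE$.

Suppose that $\Phi\le e^p$. Then $\gamma_k\le2e^p$, and (10) gives $\bar r\lesssim n$ and $s_j\gtrsim\beta^2$. For a unit vector $v$, the second identity in (8) gives $1/(2pm_2)\le\|Cv\|^2/\beta^2$. Thus $\beta/\sqrt{2pm_2}\le|\det C|^{1/m_2}\lesssim n$. By the choice of $p$, the $p$th root of $\phi_j/\kappa_j^p=s_j^2|\det C|^{-1/(2m_2)}$ lies between two positive absolute constants. ∎

When $B$ is invertible, every direction in the coordinates (6) can be written as

$$\dot x=Bu,\quad \dot B=BD,\quad \dot y=Yu+Cv,\quad \dot Y=YD+CZ,\quad \dot C=CE,$$

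with $D$ and $E$ symmetric. Here $(v,Z,E)$ depends on $k$. Then

$$\dot s_j=q_j^\top u+z_j^\top v,\qquad \dot q_j=Dq_j+Z^\top z_j,\qquad \dot z_j=Ez_j. \tag{11}$$

The choice $(v,Z,E)=0$ means that the realization follows its affine rule. We write $\sigma_j$ and $\delta_j$ for the quantities of Lemma 3.2 that belong to $\phi_j$.

## 4 Self-concordance of the volumetric barrier

Recall from [9] that a smooth convex function $G$ on an open convex set is a *$\nu$-self-concordant barrier* if it tends to infinity at the boundary and satisfies $|G'''|\le2(G'')^{3/2}$ and $(G')^2\le\nu G''$ in every direction.

The proof of self-concordance uses the following estimate twice, once for each stage.

**Lemma 4.1.** *Assume (9). Let $\gamma>0$ and $|\alpha_j|\le1$, and suppose that $\theta:=\sum_j(\phi_j/\gamma)\alpha_j^2\ge1/(2pn)$, the sum being over any set of constraints. Then, over the same set,*

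$$\sum_j\frac{\phi_j}{\gamma}\,\alpha_j\frac{\dot s_j}{r_j}\ \lesssim\ \gamma^{-1/p}\sqrt\theta\,\Big(\sum_j\frac{\phi_j}{\gamma}\sigma_j^2\Big)^{1/2}.$$

*Proof.* By (9) and Hölder's inequality,

$$\gamma^{2/p}\sum_j\frac{\phi_j}{\gamma}\frac{\alpha_j^2}{\kappa_j^2}\ \lesssim\ \sum_j\Big(\frac{\phi_j}{\gamma}\Big)^{1-2/p}\alpha_j^2\ \le\ \theta^{1-2/p}n^{2/p}\ \lesssim\ \theta.$$

Since $\dot s_j/r_j=\sigma_j/\kappa_j$, Cauchy–Schwarz completes the proof. ∎

**Theorem 4.1.** *Under Assumption 2.1, the set $\mathcal D$ is open and convex, and*

$$\{(x,\zeta):f(x)+\epsilon<\zeta<2n\}\ \subset\ \mathcal D\ \subset\ \{(x,\zeta):f_\epsilon(x)<\zeta<2n\}.$$

*There is an absolute constant $\varsigma_0$ such that $\varsigma_0m_2p^6F$ is a $\nu$-self-concordant barrier for $\mathcal D$, with*

$$\nu=\varsigma_0(m_1+2)m_2p^6=O\big(m_1m_2\ln^6(n/\epsilon)\big).$$

*Proof.* The statements about $\mathcal D$ follow from Lemmas 3.1 and 3.3.

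On the set $\{\Phi\le2n\}$, the bounds (9) hold. Together with the box constraints on $x$, they bound $B$ and confine $x$ to a compact subset of $\mathcal X$. Hence the minimum in (5) is attained. Since $\Phi(x,B)\ge\Phi(x,0)$, it also follows that $F\to\infty$ at the boundary of $\mathcal D$. By (R), $F$ is smooth and convex.

Fix $(x,\zeta)\in\mathcal D$, a minimizer $B$, and a direction $(Bu,\dot\zeta)$. Apply (R) to (5) to obtain $D$, and then to each problem (4) to obtain $(v,Z,E)$. Put $\gamma:=\zeta-\Phi(x,B)$, $g_1:=(\Phi'-\dot\zeta)/\gamma$ and $g_2:=\dot\zeta/(2n-\zeta)$. Then $\Phi''=\sum_j\phi_j''$, $\Phi'''=\sum_j\phi_j'''$, and

$$\begin{aligned}F'&=g_1+g_2-\operatorname{tr}D,\\ H:=F''&=g_1^2+g_2^2+\|D\|_F^2+\Phi''/\gamma,\\ F'''&=2g_1^3+2g_2^3-2\operatorname{tr}D^3+3g_1\Phi''/\gamma+\Phi'''/\gamma.\end{aligned}$$

Therefore

$$(F')^2\le(m_1+2)H,\qquad |F'''|\le9H^{3/2}+|\Phi'''|/\gamma. \tag{12}$$

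To apply Lemma 3.2(b), we must bound $\delta_j$ for every constraint, including those that contribute almost nothing to $H$.

*Step 1: the first-stage motion.* Stationarity of $B$ in (5) reads

$$p\sum_j\frac{\phi_j}{\gamma}\frac{q_jq_j^\top}{r_j^2}=I.$$

If $u\neq0$, take $\alpha_j:=q_j^\top u/(r_j\|u\|)$ for all $j$, so that $\theta=1/p$ in Lemma 4.1. By (11) and the first identity in (8), the left-hand side in that lemma equals $\|u\|/p$. By Lemma 3.2(a), $\sum_j(\phi_j/\gamma)\sigma_j^2\lesssim H$. Hence

$$\gamma^{1/p}\|u\|\lesssim\sqrt{pH}. \tag{13}$$

*Step 2: the average motion in one realization.* Fix $k$. We claim that

$$\sum_{j\in J_k}\phi_j''\lesssim p^3H\gamma_k.$$

If $\gamma_k\ge\gamma$, the sum is at most $\gamma H\le\gamma_kH$.

If $\gamma_k<\gamma$, then (9) gives $\kappa_j\lesssim\gamma^{1/p}$ on $J_k$. By (11) and (13), the trial direction $(v,Z,E)=0$ has $\delta_j^2\le\kappa_j^2\|u\|^2+\|D\|^2\lesssim pH$. By Lemma 3.2(a), it satisfies the claim. The true direction minimizes $\sum_{J_k}\phi_j''$, so it satisfies the claim too.

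The lower bound in Lemma 3.2(a) now gives

$$\sum_{j\in J_k}\frac{\phi_j}{\gamma_k}\delta_j^2\lesssim p^3H,\qquad \|E\|_F^2\lesssim m_2p^4H. \tag{14}$$

*Step 3: the deviation from the affine rule.* If $v\ne0$, apply Lemma 4.1 on $J_k$, with $\gamma_k$ in place of $\gamma$ and $\alpha_j:=z_j^\top v/(r_j\|v\|)$. By (8) and (11), $\theta=1/(2pm_2)$ and the left-hand side equals $\theta\|v\|$. The same identities give

$$\frac{\|Z\|_F^2}{2pm_2}\le\sum_{j\in J_k}\frac{\phi_j}{\gamma_k}\frac{\|\dot q_j\|^2}{r_j^2},$$

because the cross term between $Dq_j$ and $Z^\top z_j$ vanishes. Combining both facts with (14), we get

$$\gamma_k^{1/p}\|v\|+\|Z\|_F+\|E\|_F\lesssim p^2\sqrt{m_2H}. \tag{15}$$

*Step 4: individual constraints.* Let $j\in J_k$. By (11) and (15),

$$\|\dot{\mathbf r}_j\|/r_j\le\|D\|+\|Z\|+\|E\|\lesssim p^2\sqrt{m_2H}.$$

If $\phi_j\ge\gamma$, then $\sigma_j^2\lesssim\phi_j''/\phi_j\le H$. Otherwise $\kappa_j\lesssim\min\{\gamma,\gamma_k\}^{1/p}$, and (13) and (15) give

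$$|\sigma_j|\le\kappa_j(\|u\|+\|v\|)\lesssim p^2\sqrt{m_2H}.$$

Thus $\delta_j+\|E\|\lesssim p^2\sqrt{m_2H}$ for every $j$. Lemma 3.2(b) yields $|\Phi'''|\lesssim p^3\sqrt{m_2H}\,\Phi''$. By (12),

$$|F'''|\lesssim p^3\sqrt{m_2}\,H^{3/2}.$$

Multiplying $F$ by $\varsigma_0m_2p^6$, with $\varsigma_0$ large enough, gives the self-concordance inequality. The first bound in (12) gives the parameter. ∎

**Proposition 4.1.** *Let the data and $\epsilon$ be rational, and let $(x,\zeta)\in\mathcal D$ be a rational point at distance at least $\varrho\in(0,1)$ from the boundary. Then $F$, $\nabla F$ and $\nabla^2F$ can be computed within $\delta$ deterministically, in time polynomial in the input length, $\ln(1/\varrho)$ and $\ln(1/\delta)$.*

*Proof.* Take $B_0=I$ and $C_0=I$ in (6). Then (4) and (5) form a single explicit convex program with polynomially many variables. Call a positive number *moderate* if the absolute value of its logarithm is polynomially bounded.

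We have $\zeta-\Phi(x,0)\ge\varrho$. Start from the solutions of (4) at $B=0$, and replace $B$ by a sufficiently small moderate multiple of $I$. This gives a feasible point with polynomially bounded objective.

Consider the sublevel set at that value plus one. By (10), the numbers $r_j$, $s_j$, $\phi_j$ and $\det C$ are moderate on it. So are $\zeta-c^\top x-\sum_kd_k^\top y_k-\sum_j\phi_j$ and $\det B$, and hence the eigenvalues of $B$ and $C$. The derivatives up to order three therefore have moderate upper bounds. By Lemma 3.2(a) and the box constraints, the Hessian has a moderate lower bound.

The ellipsoid method [17] thus locates the minimizer to any prescribed number of digits in polynomial time. By (R), the required derivatives are a partial gradient and a Schur complement of the Hessian at that point. ∎

## 5 Volumetric barrier decomposition algorithm and complexity

The factor $m_2$ entered Theorem 4.1 only through the third derivative. We avoid it by using $BB^\top$ as a preconditioner in place of the inverse Hessian.

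Let $x^0$ satisfy $f(x^0)<\infty$. For $\mu>0$ and $\lambda\ge1$, define

$$\Psi(x,B):=\frac{\Phi(x,B)}{\mu}+\frac\lambda2\big(\|x-x^0\|^2+\|B\|_F^2\big)-\ln|\det B|.$$

The quadratic term provides a centered starting point. Let $g$ be the gradient at zero of $(u,D)\mapsto\Psi(x+Bu,B(I+D))$, for the norm $(\|u\|^2+\|D\|_F^2)^{1/2}$. By (R) and (11),

$$g=\Big(B^\top\big[\mu^{-1}\nabla_x\Phi+\lambda(x-x^0)\big],\ M-I\Big), \tag{16}$$

where

$$\nabla_x\Phi=c-(p-2)\sum_j\frac{\phi_j}{s_j}t_j,\qquad M:=\lambda B^\top B+\frac p\mu\sum_j\phi_j\frac{q_jq_j^\top}{r_j^2}.$$

Each realization contributes one vector and one matrix to these sums.

---

**Algorithm 5.1.** Here $\theta_1,\theta_2,\theta_3$ are sufficiently small positive absolute constants.

Set $\tau:=\theta_2/p$, $\eta:=\theta_3\tau/\sqrt{m_1}$, $x:=x^0$, $B:=e^{-p}I$, $\lambda:=e^{2p}$ and $\mu:=n$. Repeat:

1. Solve (4) for $k=1,\dots,K$, and form $g$ by (16).
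2. If $\|g\|>\tau$, put $(u,D):=-\dfrac{\theta_1\,g}{p(1+\|g\|)}$ and replace $(x,B)$ by $(x+Bu,\,B(I+D))$.
3. Otherwise, if $\lambda>1$, replace $\lambda$ by $\max\{1,(1-\eta)\lambda\}$.
4. Otherwise, if $\mu>\epsilon/(2m_1p)$, replace $\mu$ by $\mu/(1+\eta)$.
5. Otherwise, return $x$ and the vectors $y_k$ found in Step 1.

---

**Theorem 5.1.** *Suppose that Assumption 2.1 holds, that $f(x^0)<\infty$, and that the subproblems (4) are solved exactly. Then Algorithm 5.1 stops after*

$$O\big(\sqrt{m_1}\,\ln^4(n/\epsilon)\big)$$

*iterations. Its output violates no constraint by more than $\epsilon$ and has cost at most $\min f+2\epsilon$.*

*Proof.* See Appendix A. ∎

We now return to infinite index sets.

**Corollary 5.1.** *Let $\Gamma,\Lambda\subset[0,1]^N$, and put $m:=m_1+m_2$. Suppose that the coefficient vectors, with their right-hand sides appended, are $L$-Lipschitz in the index for the maximum norm, where $L\ge1$. Suppose also that the problem, with the box constraints added, is feasible and normalized as in Assumption 2.1, with right-hand sides at most $2m$ in absolute value. Put*

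$$\bar p:=\ln K+N\ln(Lm/\epsilon).$$

*Then Theorem 4.1 holds with parameter $O(m_1m_2\bar p^{\,6})$, with $f_{2\epsilon}$ in place of $f_\epsilon$ and $n$ the size of the discretization below. Under its other hypotheses, Theorem 5.1 holds with $O(\sqrt{m_1}\,\bar p^{\,4})$ iterations and constraint violation at most $2\epsilon$.*

*Proof.* Take a grid of mesh at most $\epsilon/(3L\sqrt m)$, and keep one index from each cell that meets the index set. This can be done with

$$n\le(K+1)\big(\lceil3L\sqrt m/\epsilon\rceil^N+2m\big).$$

The finite problem is a relaxation of the original one. On the relaxed boxes, $\|(x,y,-1)\|\le3\sqrt m$. So a point that violates the retained constraints by at most $\epsilon$ violates every constraint by at most $2\epsilon$. Apply the two theorems to the finite problem. ∎

The work per iteration depends on the size of this discretization, which is exponential in $N$.

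## 6 Conclusion

The factor $K$ in barrier decomposition can be removed if the realizations are smoothed over a common first-stage ellipsoid with affine recourse. For normalized, box-constrained problems relaxed by $\epsilon$, this yields a deterministically computable self-concordant barrier with parameter $m_1m_2$, and a decomposition algorithm with $\sqrt{m_1}$ iterations, both up to powers of $\ln(n/\epsilon)$.

Two questions remain. We do not know whether the factor $m_2$ can be removed from the self-concordance parameter, as it is from the iteration bound. We also do not obtain a barrier for the exact epigraph, since our domain and parameter depend on $\epsilon$.

## Appendix A. Complexity proof

Write $\xi=(u,D)$ and $\Psi(\xi):=\Psi(x+Bu,B(I+D))$. Let $\Psi^*$ be the infimum of $\Psi$ for the current $\mu$ and $\lambda$.

### A.1 Upper and lower estimates

**Lemma A.1.** *If $\Phi(x,B)\le e^p$, then Step 2 decreases $\Psi$ by at least $\theta_1\|g\|^2/(2p(1+\|g\|))$.*

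*Proof.* Move along $\xi$ with $(v,Z,E)=0$ in every realization. This gives an upper bound on $\Psi(\xi)$, whose initial slope is $\langle g,\xi\rangle$.

We have $\|\xi\|\le\theta_1/p$ and $\kappa_j\lesssim1$. By (11), each $s_j$ and $r_j$ changes by a factor $1\pm O(\theta_1/p)$. So the slacks stay positive, and each $\phi_j$ at most doubles. By Lemma 3.2(a), along the whole segment,

$$\phi_j''\lesssim p^2\phi_j\big[(q_j^\top u)^2+\|Dq_j\|^2\big]/r_j^2,$$

where the right-hand side is evaluated at the starting point. The penalties therefore contribute $O(p\|M\|\|\xi\|^2)$ to the second derivative. The other two terms of $\Psi$ contribute at most $(\|M\|+4)\|\xi\|^2$. Since $\|M\|\le1+\|g\|$,

$$\Psi(\xi)\le\Psi(0)+\langle g,\xi\rangle+O\big(p(1+\|g\|)\|\xi\|^2\big).$$

Substituting the step, with $\theta_1$ small, proves the lemma. ∎

**Lemma A.2.** *If $\Phi(x,B)\le e^p$, $\mu\ge e^{-p}$ and $\|g\|\le2\tau$, then $\Psi(x,B)\le\Psi^*+1/p$.*

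*Proof.* By (6), it suffices to consider competitors given by finite displacements $\xi$ and $(v,Z,E)$. The identities (11) hold exactly for such displacements. By stationarity in (4), the total first-order change is $\langle g,\xi\rangle$. By Lemma 3.2(c) and the standard lower bound for $-\ln\det$, the total change is at least $\langle g,\xi\rangle+\Omega$, where

$$\Omega:=\frac1{32\mu}\sum_j\phi_j\operatorname{hub}(\sigma_j)+\frac\lambda2\|Bu\|^2+\|D\|_F-\ln(1+\|D\|_F).$$

We show that $\|\xi\|\lesssim1+p\,\Omega$. Clearly $\|D\|_F\le1+2\Omega$. If $u\ne0$, put $\hat u:=u/\|u\|$ and $\alpha_j:=q_j^\top\hat u/r_j$. Since $\frac12I\preceq M\preceq2I$, identities (8) and (11) give

$$\tfrac12\|u\|\le\hat u^\top Mu=\lambda(B\hat u)^\top Bu+\frac p\mu\sum_j\phi_j\alpha_j\frac{\dot s_j}{r_j}.$$

The first term on the right is at most $1+\frac\lambda2\|Bu\|^2\le1+\Omega$. We split the sum in two.

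- The terms with $\phi_j<e^{-2p}$ total at most $3pn^2e^{-p}/\beta\le1$, because $|\dot s_j|\le3n$.
- For the other terms, (9) gives $\kappa_j\gtrsim1$, so $|\alpha_j\dot s_j|/r_j\lesssim|\alpha_j\sigma_j|\le\operatorname{hub}(\sigma_j)+\alpha_j^2$. Since $(p/\mu)\sum_j\phi_j\alpha_j^2\le2$, these terms total $O(1+p\,\Omega)$.

Hence the change in $\Psi$ is at least $\Omega-O\big(\theta_2(1+p\,\Omega)/p\big)$. This is at least $-1/p$ when $\theta_2$ is small. ∎

### A.2 Proof of Theorem 5.1

Let $B^0:=e^{-p}I$. Throughout the algorithm, $e^{-p}\le\mu\le n$ and $1\le\lambda\le e^{2p}$. Since $\lambda\ge1$, we have $\frac\lambda2\|B\|_F^2\ge\ln|\det B|$, and so $\Phi\le\mu\Psi$.

Let $x^*$ minimize $f$. Comparing with $(x^*,B^0)$ and using Lemma 3.1, we find that

$$\Psi(x,B)\le\Psi^*+1\quad\Longrightarrow\quad\Phi(x,B)\le\min f+\epsilon+2\mu m_1p\le e^p. \tag{17}$$

*The starting point.* At $(x^0,B^0)$, the gradients of the quadratic and determinant terms cancel. By Lemma 3.1, the convex function $\xi\mapsto\Phi(x^0+B^0u,B^0(I+D))/n$ takes values in $[-1,2]$ for $\|\xi\|\le e^p\beta/2$. Therefore $\|g\|\le6e^{-p}/\beta\le\tau$, and $\Phi\le e^p$.

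*Parameter updates.* Suppose that $\|g\|\le\tau$ and $\Phi\le e^p$. Let $g^{\rm q}:=\lambda\big(B^\top(x-x^0),\,B^\top B\big)$ be the part of $g$ due to the quadratic term. We claim that $\|g^{\rm q}\|\lesssim\sqrt{m_1}$. Since $\lambda B^\top B\preceq M\preceq2I$, it suffices to show that $\lambda\|x-x^0\|^2\lesssim m_1$.

If $\lambda=1$, this follows from the box constraints. If $\lambda>1$, then $\mu=n$. By Lemma A.2,

$$\Psi(x,B)\le\Psi\big(\tfrac12(x+x^0),\tfrac12B\big)+1.$$

Convexity of $\Phi$ then gives

$$\frac{3\lambda}8\|x-x^0\|^2\le1+m_1\ln2+\frac{\Phi(x^0,0)-\Phi(x,B)}{2n}\lesssim m_1,$$

which proves the claim.

Step 3 changes $g$ by at most $\eta\|g^{\rm q}\|$ in norm, and Step 4 changes it by $\eta\big(g-g^{\rm q}+(0,I)\big)$. For small $\theta_3$, either update therefore leaves $\|g\|\le2\tau$. By Lemma A.2, $\Psi\le\Psi^*+1/p$ for the new parameters.

*Recentering.* By (17) and Lemma A.1, each subsequent execution of Step 2 decreases $\Psi$ by at least $\theta_1\tau^2/(4p)$ and preserves $\Phi\le e^p$. So $\|g\|\le\tau$ holds again after $O(\tau^{-2})=O(p^2)$ iterations.

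There are $O(p/\eta)=O(p^2\sqrt{m_1})$ parameter updates, and hence $O(p^4\sqrt{m_1})$ iterations in all. At termination all slacks are positive, and (17) bounds the cost by $\min f+2\epsilon$. ∎
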